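\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning as Search Optimization Revisited:\\
A Short Proof of the Approximate Large Margin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured predictor can be trained inside its own search procedure,
with a weight update at each search error. Daum\'e and Marcu bound the
number of errors for an approximate large margin update by appeal to
Gentile's analysis of ALMA, which estimates a sum of products of
normalization factors. We prove the bound by one induction, whose step
is the inequality $a+b\ge2\sqrt{ab}$. The proof uses no outside result,
covers every value of the approximation parameter, and gives slightly
smaller constants. We also make explicit the two conditions that the
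original proof takes from the words ``error'' and ``margin,'' and show
that the bound is false without either.
\end{abstract}

\section{Introduction}

When exact decoding is out of reach, it is natural to fit a model to the
approximate search that will be used with it. The Learning as Search
Optimization (LaSO) framework of \citet{dm} does this online. Their main
guarantee, Theorem~4 of that paper, is that on data separable with
margin $\gamma$ the approximate large margin update with parameter
$\alpha$ makes at most
\begin{equation}\label{eq:dm}
\frac{2}{\gamma^2}\left(\frac2\alpha-1\right)^2+\frac8\alpha-4
\end{equation}
errors. The difficulty is that each update ends with a projection onto
the unit ball, which shrinks the progress made by all earlier updates.

We avoid computing how much of each update survives. Instead, we show
that just before the $k$th projection, the inner product of the weights
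with the separator is at least a fixed multiple of $\sqrt k$. This
statement passes from one update to the next by the arithmetic--geometric
mean inequality, and Eq~\eqref{eq:dm} follows at once. The complete proof
is in Appendix~A and needs only the definitions of
Section~\ref{sec:updates}. The corollaries and examples explain the scope
of the theorem and are not used in its proof.

\section{Previous Work}

The classical perceptron argument \citep{novikoff} compares a lower bound
on the inner product $u\cdot w$, for a separator $u$, with an upper bound
on $\|w\|$. \citet{collins} carried it over to structured outputs.
\citet{gentile} introduced ALMA, which adds a decreasing step size, a
decreasing margin threshold and a projection, and proved
Eq~\eqref{eq:dm} for binary classification. The proof sketched by
\citet{dm} bounds the normalization factor and follows Gentile's
Theorem~3 for the rest.

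Both arguments rest on a recurrence for $s_k=u\cdot w_k$, with constants
$A$ and $C$ determined by the parameters:
\begin{equation}\label{eq:rec}
s_k\ \ge\ \frac{s_{k-1}+C\gamma/\sqrt k}{\sqrt{1+A/k}}.
\end{equation}
Gentile's proof, the simplest we know that attains Eq~\eqref{eq:dm},
unrolls this into
\[
1\ \ge\ C\gamma\sum_{k=1}^m\frac1{\sqrt k}
\prod_{j=k}^m\left(1+\frac Aj\right)^{-1/2}.
\]
It estimates the products by taking logarithms and comparing with an
integral, estimates the resulting sum of powers by a second integral, and
then solves for $m$. We keep Eq~\eqref{eq:rec}, which is Gentile's, and
replace everything after it.

Other short arguments lose a constant or concern other algorithms. The
usual telescoping of $\|w_k-u\|^2$ for projected gradient descent
\citep{zinkevich} yields $8(2/\alpha-1)^2/\gamma^2$ here, four times the
leading term of Eq~\eqref{eq:dm}. \citet{pt} treat perceptrons with
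prescribed shrinking factors through inequalities for sums of powers.
Closest in spirit to our proof, \citet{bh} propagate a lower bound on the
cosine between $w_k$ and $u$ by induction. They choose the step sizes to
optimize that bound, whereas here the steps are fixed in advance.

The hypotheses needed under inexact search have been studied separately.
\citet{xf} gave a counterexample to the convergence claim for the LaSO
perceptron and introduced stronger notions of margin that do imply
convergence. \citet{hfy} identified the requirement that each update
correct a \emph{violation}, that is, a comparison the current weights get
wrong. Our statement of the hypotheses follows these two papers.

\section{Search Optimization}

We recall as much of the LaSO framework as the theorem requires. All
norms are Euclidean, as in the update rule of \citet{dm}.

\subsection{Search and Its Parameterization}

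For each input, a search procedure explores a tree of partial outputs,
some of which are \emph{goals}. It repeatedly removes a node from a queue,
returns it if it is a goal, and otherwise enqueues its children. The
queue is ordered, and possibly pruned, using the score
$w\cdot\Phi(n)+h(n)$. Here $\Phi(n)$ is the feature vector of node $n$
and $h$ is a fixed heuristic; both may depend on the input. A node is
\emph{good} if it can be extended to the correct output, and \emph{bad}
otherwise.

\subsection{Learning the Search Parameters}

Training starts from $w_0=0$, and $w_k$ denotes the weights after $k$
errors. While $w_{k-1}$ is in use, the score of every good node is lowered
by a threshold $\theta_k\ge0$. An error occurs when no good node remains
or when a bad goal is dequeued. At the $k$th error, let $Q_k$ be the queue
together with the node just removed. Let $S_k$ be the good nodes at that
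node's depth that descend from its nearest good ancestor. The learner
updates its weights using
\[
\Delta_k=\frac1{|S_k|}\sum_{n\in S_k}\Phi(n)
        -\frac1{|Q_k|}\sum_{n\in Q_k}\Phi(n)
\]
and resumes the search from $S_k$.

\subsection{Parameter Updates}\label{sec:updates}

For both update rules, an error is understood to be a violation: on
average, the lowered good nodes do not outweigh the queue. In symbols,
\begin{equation}\tag{V}
w_{k-1}\cdot\Delta_k\le\theta_k\qquad\text{at every error }k.
\end{equation}

\paragraph{Perceptron Updates.}
Here $\theta_k=0$ and $w_k=w_{k-1}+\Delta_k$, and Novikoff's argument
applies unchanged. Suppose $\|\Delta_k\|\le R$ and
$u\cdot\Delta_k\ge\gamma>0$ for all $k$, where $\|u\|\le1$. Each update
raises $u\cdot w$ by at least $\gamma$ and, by (V), raises $\|w\|^2$ by at
most $R^2$. After $m$ errors $m\gamma\le R\sqrt m$, so
$m\le R^2/\gamma^2$.

\paragraph{Approximate Large Margin Updates.}
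Write $\wp(v)=v/\max\{1,\|v\|\}$. With parameters $\alpha$, $B$ and $C$,
the rule is
\[
\theta_k=\frac{(1-\alpha)B}{\sqrt k},\qquad
z_k=\wp(\Delta_k),\qquad
w_k=\wp\left(w_{k-1}+\frac{C}{\sqrt k}\,z_k\right).
\]
As in ALMA, the margin is measured on the normalized vectors.
Separability with margin $\gamma>0$ means that some $u$ with $\|u\|\le1$
satisfies
\begin{equation}\tag{M}
u\cdot z_k\ge\gamma\qquad\text{at every error }k.
\end{equation}

These are the conditions under which the original proof operates: (M)
gives the numerator of Eq~\eqref{eq:rec}, and (V) gives its denominator.
The verbal definitions of \citet{dm}, taken literally, also admit runs in
which one of the two fails. Section~\ref{sec:examples} shows that
Eq~\eqref{eq:dm} is false on that reading, so no proof can cover it. We
assume nothing else about the search procedure, the heuristic or the
training sequence.

\begin{theorem}\label{thm:main}
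Let $0<\alpha\le1$, $B=\sqrt8/\alpha$ and $C=\sqrt2$. Under
\textup{(V)} and \textup{(M)}, the number of errors made in training with
the approximate large margin update is at most
\begin{equation}\label{eq:ours}
\frac{2}{\gamma^2}\left(\frac2\alpha-\frac54\right)^2+\frac8\alpha-6.
\end{equation}
In particular, it is at most
$\frac{2}{\gamma^2}\left(\frac2\alpha-1\right)^2+\frac8\alpha-4$.
\end{theorem}

The proof is in Appendix~A. Two corollaries give conditions on the data
alone. For these, let $h=0$, and suppose that each example has one good
path and has all its goals at the same depth. Beam search of width $b$
expands a whole layer and keeps the $b$ best children. In the last layer
it keeps only the best one, which is its output. The first corollary uses
the level margin of \citet{xf}. The second uses the margin as \citet{dm}
word it.

\begin{corollary}\label{cor:beam}
Let $\|u\|\le1$ and $\gamma_0>0$. Suppose that in each example, every good
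node $g$ and bad node $n$ of equal depth satisfy
$u\cdot(\Phi(g)-\Phi(n))\ge\gamma_0$ and $\|\Phi(g)-\Phi(n)\|\le R$. Then
the bound of Theorem~\ref{thm:main} holds for every beam width, with
$\gamma=\gamma_0/\max\{1,R\}$.
\end{corollary}

\begin{proof}
Every layer that is expanded contains a good node, so the good node $g$ of
the next layer is always generated. An error occurs exactly when $g$ is
pruned. Then $S_k=\{g\}$, and each $n\in Q_k$ is bad and satisfies
$w_{k-1}\cdot(\Phi(g)-\Phi(n))\le\theta_k$. Averaging over $Q_k$ gives
(V). Averaging the hypotheses gives $u\cdot\Delta_k\ge\gamma_0$ and
$\|\Delta_k\|\le R$, hence (M).
\end{proof}

\begin{corollary}\label{cor:greedy}
Let $\|u\|\le1$ and $\gamma_0>0$. Suppose that greedy search ($b=1$) with
weights $u$ is correct on every example when good nodes are lowered by
$\gamma_0$. Suppose also that $\|\Phi(g)-\Phi(n)\|\le R$ whenever a good
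node $g$ and a bad node $n$ share a parent. Then the bound of
Theorem~\ref{thm:main} holds for greedy training, with
$\gamma=\gamma_0/\max\{1,R\}$.
\end{corollary}

\begin{proof}
The search with weights $u$ picks the good child at every step, so
$u\cdot(\Phi(g)-\Phi(n))\ge\gamma_0$ for all such pairs $g,n$. When $b=1$,
these are the only pairs used in the preceding proof.
\end{proof}

\section{Examples}\label{sec:examples}

Three examples show why the hypotheses must be read as above. In each,
$h=0$ and $0<\alpha<1$, so that $\theta_k>0$.

\subsection{Effect of Feature Scale}

The margin must be normalized. Take $d$ examples, each consisting of a
root and two goal children. In example $i$, the good child has features
$\sqrt d\,e_i\in\mathbb R^d$ and the bad child has features $0$. The unit
vector $u=(1,\dots,1)/\sqrt d$ has unnormalized margin $1$. When example
$i$ arrives, the $i$th weight is still zero, so the lowered good child
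loses. There are thus $d$ errors, while Eq~\eqref{eq:dm} with $\gamma=1$
does not depend on $d$.

\subsection{Effect of Beam Size}

For wider beams, success of the search with weights $u$ cannot replace
(M). This is the phenomenon that \citet{xf} found for the perceptron. Take
$b=2$ and a single feature. The root has one good child with feature $0$
and two bad children with features $1$ and $-1$. Each of these has a
single child, which is a goal. The good goal has feature $0$ and both bad
goals have feature $-1$.

With $u=1$, the search is correct even when good nodes are lowered by
$1/2$. A learner with $w=0$, however, keeps the two bad children of the
root. It computes $\Delta_k=0$, so (V) holds and the weights never move.
Every repetition of the example causes an error.

\subsection{Effect of the Final Queue}

Condition (V) can fail when a bad goal is dequeued and the update averages
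over an unpruned queue. Let the root have three goal children, all kept in
the queue. The good one has features $(0,0)$, and the bad ones have
$(-1,2)/5$ and $(-1,-4)/5$. The vector $u=(1,0)$ prefers the good goal to
each bad one by $1/5$.

Every update has $\Delta_k=(2,2)/15$, so (M) holds with $\gamma=2/15$, and
the weights always have the form $(t,t)$ with $t\ge0$. The first bad goal
then scores $t/5>-\theta_k$ and beats the good goal. Again every
repetition causes an error. Keeping only the best node of the last layer,
as in Corollary~\ref{cor:beam}, removes the problem.

\section{Summary and Discussion}

The approximate large margin bound for LaSO follows from one invariant,
Eq~\eqref{eq:inv} below. Its proof needs no unrolled recurrence, logarithm
or integral. Since the argument sees only the vectors $z_k$, it also
proves Gentile's bound on the number of corrections of Euclidean ALMA. The
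smaller constants in Eq~\eqref{eq:ours} come from the same recurrence that
Gentile uses, and we regard them as a by-product. We have not addressed
the corollaries of \citet{dm} on inseparable data.

Comparisons with experiments require checking (V) and (M). \citet{dm}
report a run with $15932$ corrections and empirical margin $0.01299$. At
$\alpha=0.9$ this count is below Eq~\eqref{eq:dm} but above
Eq~\eqref{eq:ours}, which is about $11206$. That run therefore cannot have
met the hypotheses of Theorem~\ref{thm:main} with these values. The report
does not say whether the margin was normalized.

\begin{thebibliography}{9}

\bibitem[Bshouty and Haddad-Zaknoon(2017)]{bh}
Bshouty, N.~H., \& Haddad-Zaknoon, C.~A. (2017).
The maximum cosine framework for deriving perceptron based linear
classifiers. arXiv:1707.00821.

\bibitem[Collins(2002)]{collins}
Collins, M. (2002).
Discriminative training methods for hidden Markov models: Theory and
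experiments with perceptron algorithms. \emph{EMNLP}.

\bibitem[Daum\'e and Marcu(2005)]{dm}
Daum\'e III, H., \& Marcu, D. (2005).
Learning as search optimization: Approximate large margin methods for
structured prediction. \emph{ICML}. arXiv:0907.0809.

\bibitem[Gentile(2001)]{gentile}
Gentile, C. (2001).
A new approximate maximal margin classification algorithm.
\emph{JMLR}, \emph{2}, 213--242.

\bibitem[Huang et~al.(2012)]{hfy}
Huang, L., Fayong, S., \& Guo, Y. (2012).
Structured perceptron with inexact search. \emph{NAACL-HLT}, 142--151.

\bibitem[Novikoff(1962)]{novikoff}
Novikoff, A.~B.~J. (1962).
On convergence proofs on perceptrons.
\emph{Symposium on the Mathematical Theory of Automata}.

\bibitem[Panagiotakopoulos and Tsampouka(2012)]{pt}
Panagiotakopoulos, C., \& Tsampouka, P. (2012).
The role of weight shrinking in large margin perceptron learning.
arXiv:1205.4698.

\bibitem[Xu and Fern(2007)]{xf}
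Xu, Y., \& Fern, A. (2007).
On learning linear ranking functions for beam search. \emph{ICML}.

\bibitem[Zinkevich(2003)]{zinkevich}
Zinkevich, M. (2003).
Online convex programming and generalized infinitesimal gradient ascent.
\emph{ICML}.

\end{thebibliography}

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:main}}

Put $A=C^2+2(1-\alpha)BC=8/\alpha-6\ge1$ and $\lambda=2C\gamma/(A+1)$. We
show by induction that
\begin{equation}\label{eq:inv}
u\cdot w_k\ \ge\ \frac{\lambda k}{\sqrt{k+A}}.
\end{equation}
For $k=0$ both sides are zero. For $k\ge1$, let
$v=w_{k-1}+Cz_k/\sqrt k$ be the weight vector before projection. By the
induction hypothesis and (M), then $A\ge1$, and then $a+b\ge2\sqrt{ab}$,
\[
u\cdot v
\ \ge\ \lambda\left(\frac{k-1}{\sqrt{k-1+A}}+\frac{A+1}{2\sqrt k}\right)
\ \ge\ \lambda\,\frac{k+(k-1+A)}{2\sqrt{k-1+A}}
\ \ge\ \lambda\sqrt k.
\]
Since $\theta_k\ge0$, (V) gives $w_{k-1}\cdot z_k\le\theta_k$. Both
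$w_{k-1}$ and $z_k$ lie in the unit ball, so
\[
\|v\|^2\ \le\ 1+\frac{2C\theta_k}{\sqrt k}+\frac{C^2}{k}\ =\ \frac{k+A}{k}.
\]
The projection therefore divides $v$ by at most $\sqrt{(k+A)/k}$, which
gives Eq~\eqref{eq:inv}.

If an $m$th error occurs, then Eq~\eqref{eq:inv} and $u\cdot w_m\le1$ give
\[
m-A\ \le\ \frac{m^2}{m+A}\ \le\ \frac1{\lambda^2}
\ =\ \frac{2}{\gamma^2}\left(\frac2\alpha-\frac54\right)^2,
\]
which is the bound in Eq~\eqref{eq:ours}. \qed

\end{document}
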